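# On the shape–from–moments problem for non–convex sets and the exact cost of a corner

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study recovery of a planar set from its geometric moments, observed with Gaussian noise of level $\sigma$. The set is only known to lie in a fixed centered disc of radius less than one. The loss is the area of the symmetric difference, and the risk at a set is maximized over all measurable sets whose moments are within $\sigma$ of its own. We prove that at every polygon inside the disc, convex or not, this local minimax risk equals $\exp\{-(1+o(1))\sqrt{8\ln(1/\sigma)}\}$. For piecewise analytic boundaries we establish a dichotomy: the risk is polynomial in $\sigma$ if the boundary is analytic, and otherwise its logarithm has the order $-\sqrt{\ln(1/\sigma)}$. A single least squares estimator attains these rates. The law for polygons holds, with the same constant, for images and for Radon data subject to a band–limited or Gaussian blur.

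*Mathematics Subject Classification:* 62C20, 62G20, 44A60, 94A12

*Key words or phrases:* Local minimax risk – Shape – Moments – Superresolution – Amoeba – Monge–Ampère equation – Tomography

## 1. Introduction

This paper is about how accurately noisy moments determine a planar set when no model for the set is assumed. Let $G$ be a measurable subset of the closed disc $D$ of radius $\rho<1$ centered at the origin. The geometric moments

$$\mu_{k,l}(G)=\iint_G x^ky^l\,dx\,dy,\qquad k,l=0,1,\dots,$$

are measured with independent Gaussian errors of variance $\sigma^2$, and $G$ is to be recovered. Throughout we write $L=\ln(1/\sigma)$.

Most work on this problem starts from a model. Milanfar et al. (1995) and Golub, Milanfar and Varah (1999) reconstruct polygons with a given number of vertices, and Gustafsson et al. (2000) build on quadrature domains. A nonparametric statistical analysis was given by Goldenshluger and Spokoiny (2004). For convex $G$ they estimate a value of the support function with mean squared error $O([L^{-1}\ln L]^{1/\alpha})$, $\alpha\in[1,2]$, and they conclude that noisy geometric moments are of little practical use. Their bound is logarithmic even when $G$ is a triangle. Kousholt and Schulte (2021) show that convex subsets of the unit square with equal moments up to order $N$ differ in area by $O(1/N)$.

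A different line of work uses only the constraint $0\le\mathbf 1_G\le1$. This is Markov's moment problem. A set is determined among all measurable sets by finitely many moments if and only if it has the form $\{p>0\}$ for a single polynomial $p$ [Krein and Nudelman (1977), Putinar (1998)]. At such *principal* sets the error is a power of the noise level. This superresolution effect was studied by Gamboa and Gassiat (1996) and Lewis (1996), and for multivariate polynomials by Putinar (2021). A polygon in the interior of $D$ is never principal, because a polynomial that changes sign across a side also changes sign across its continuation. To our knowledge, the attainable accuracy has remained unknown for every set with such a corner.

Our main result is that the local minimax risk at every polygon, in the area of the symmetric difference, is

$$\exp\big\{-(1+o(1))\sqrt{8L}\,\big\},\qquad\sigma\to0. \tag{1}$$

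This is smaller than every power of $1/L$ and larger than every power of $\sigma$. The angles, the number of vertices and the radius $\rho$ affect only the $o(1)$ term. The competing sets are arbitrary, or equivalently polygons with an unrestricted number of vertices. The lower bound does not apply when that number is known.

We then treat all sets bounded by disjoint piecewise analytic curves. If the boundary is analytic, the risk is polynomial in $\sigma$. A single point of non–analyticity places it between $e^{-C\sqrt L}$ and $e^{-c\sqrt L}$. All the upper bounds are attained by one estimator, computed from a quadratic program, which is also rate–optimal over Hölder classes of boundaries. Exact moments up to order $N$ are shown to determine every semialgebraic set to within $Ce^{-cN}$, and for polygons this exponential order is sharp. Finally, (1) is not special to moments: it also governs blurred images and blurred tomographic data.

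The proofs use the duality between perturbations of $G$ and polynomials that approximately separate $G$ from its complement. For piecewise analytic sets we build such polynomials from the approximation of the sign function by Newman (1964), combined as in Beigel, Reingold and Spielman (1995). For discrete analogues of the obstruction at a corner see Sherstov (2013). The constant in (1) needs other tools. The lower bound is reduced to a Monge–Ampère inequality by a theorem of Passare and Rullgård (2004) on amoebas. The upper bound uses an explicit function vanishing on the curve $\ln x\,\ln y=\text{const}$. This curve is a transcendental analogue of the Harnack curves, which are extremal for that theorem [Mikhalkin and Rullgård (2001)].

Section 2 introduces the estimator and the local risk. Rates of convergence are stated in Section 3, and tomographic data are treated in Section 4. All proofs are given in Section 5.

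## 2. Reconstruction from geometric moments

The observations are

$$y_{k,l}=\mu_{k,l}(G)+\sigma\varepsilon_{k,l},\qquad k,l=0,1,\dots, \tag{2}$$

with independent standard Gaussian $\varepsilon_{k,l}$. For a bounded function $f$ on $D$, let $\mu(f)\in\ell_2$ be its moment sequence, and let $\mu^N(f)$ be the part with $k+l\le N$. We write $\|\cdot\|$ for the $\ell_2$–norm and $|E|$ for the area of $E$.

The local risk of an estimator $\tilde G$ at $G$, and the local minimax risk, are

$$\mathcal R_\sigma(\tilde G;G)=\sup_H\mathbb E_H|\tilde G\triangle H|,\qquad \mathcal R^*_\sigma(G)=\inf_{\tilde G}\mathcal R_\sigma(\tilde G;G).$$

The supremum is over measurable $H\subset D$ with $\|\mu(H)-\mu(G)\|\le\sigma$. Estimators in the infimum may depend on $G$. The following one does not.

Partition $D$ into $O(\sigma^{-2})$ cells of diameter at most $\sigma$, and put $N=\lceil 2L/\ln(1/\rho)\rceil$. Among the functions $f:D\to[0,1]$ that are constant on each cell, let $\hat f$ be the minimizer of

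$$\sum_{k+l\le N}\big(y_{k,l}-\mu_{k,l}(f)\big)^2 \tag{3}$$

with the smallest $\mathbb L_2$–norm. From every cell $Q$ take the leftmost part of area $\int_Q\hat f$, and let $\hat G$ be the union of these parts. Problem (3) is a convex quadratic program with box constraints, of size polynomial in $1/\sigma$.

In the spirit of Donoho and Liu (1991), we compare the risk with the modulus of continuity

$$\omega_G(\sigma)=\max\Big\{\int_D|f-\mathbf 1_G|:\ 0\le f\le1,\ \|\mu(f)-\mu(G)\|\le\sigma\Big\}.$$

**Theorem 1.** *There are constants $C$ and $\sigma_0$, depending only on $\rho$, such that for every measurable $G\subset D$ and $\sigma\le\sigma_0$*

$$\tfrac17\,\omega_G(\sigma)\le\mathcal R^*_\sigma(G)\le\mathcal R_\sigma(\hat G;G)\le2\,\omega_G(C\sigma L).$$

Thus $\hat G$ is optimal at all sets simultaneously, up to a constant factor and a logarithmic change of the noise level. The substance of the problem is to compute $\omega_G$.

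## 3. Rates of convergence

We call a nonempty compact set $G$ in the interior of $D$ *piecewise analytic* if it is a region bounded by finitely many disjoint simple closed curves, each made of finitely many regular analytic arcs. Each arc is assumed to continue as a regular analytic curve past its endpoints. A *breakpoint* is a point where two consecutive arcs are not analytic continuations of one another. If all arcs are segments, $G$ is a *polygon*. Holes and several components are allowed.

**Theorem 2.** *Let $G$ be a polygon. As $\sigma\to0$, each of the quantities $\omega_G(\sigma)$, $\mathcal R^*_\sigma(G)$ and $\mathcal R_\sigma(\hat G;G)$ equals*

$$\exp\Big\{-(1+o(1))\sqrt{8\ln(1/\sigma)}\Big\}.$$

**Theorem 3.** *Let $G$ be piecewise analytic. There are positive constants $c,C,\gamma$, depending on $G$ and $\rho$, such that for small $\sigma$ the same three quantities lie*

*(i) between $c\sigma$ and $C\sigma^\gamma$, if $G$ has no breakpoint;*

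*(ii) between $e^{-C\sqrt L}$ and $e^{-c\sqrt L}$, if $G$ has a breakpoint.*

*Examples.* 1. A triangle, an L–shaped region and a square with a square hole all obey (1).

2. An ellipse, or any region bounded by a simple closed regular curve with trigonometric polynomial coordinates, falls under (i).

3. A half–disc falls under (ii). So does a region bounded by a regular cubic spline with at least one breakpoint, although its boundary is twice continuously differentiable.

Logarithmic rates do appear when smoothness is limited along whole arcs. For $\beta\ge1$, let $\mathcal H(\beta,A)$ consist of the sets $D\cap\{\psi>0\}$ such that $\psi$ has Hölder $C^\beta$–norm at most $A$ on $[-1,1]^2$ and $|D\cap\{|\psi|\le\epsilon\}|\le A\epsilon$ for all $\epsilon>0$.

**Theorem 4.** *If $A\ge A_0(\beta,\rho)$, then as $\sigma\to0$*

$$\inf_{\tilde G}\sup_{G\in\mathcal H(\beta,A)}\mathbb E_G|\tilde G\triangle G|\ \asymp\ \sup_{G\in\mathcal H(\beta,A)}\mathbb E_G|\hat G\triangle G|\ \asymp\ L^{-\beta}.$$

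For noiseless data, let $U_N(G)$ be the supremum of $|G\triangle H|$ over measurable $H\subset D$ with $\mu^N(H)=\mu^N(G)$.

**Theorem 5.** *If $G\subset D$ is semialgebraic, then $U_N(G)\le Ce^{-cN}$. If $G$ is a polygon, then also $U_N(G)\ge ce^{-12N}$. The constants $c,C>0$ do not depend on $N$.*

## 4. Application to tomography

Let $(Rf)(t,\theta)$ be the integral of $f$ over the line $x\cos\theta+y\sin\theta=t$. Projections in $N+1$ distinct directions determine $\mu^N(f)$; see Milanfar, Karl and Willsky (1996). By Theorem 5, any $N+1$ exact projections therefore determine a semialgebraic set, among all measurable subsets of $D$, to within area $Ce^{-cN}$. The constants do not depend on the directions.

Now suppose that the detector has a known real response $K$, and that directions range over an interval $\Theta\subset[0,\pi]$ of positive length:

$$Y(dt,d\theta)=\big(K*R\mathbf 1_G(\cdot,\theta)\big)(t)\,dt\,d\theta+\sigma W(dt,d\theta),\qquad t\in\mathbb R,\ \theta\in\Theta. \tag{4}$$

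Here $W$ is Gaussian white noise. We also consider the blurred image

$$Y(dz)=(K*\mathbf 1_G)(z)\,dz+\sigma W(dz),\qquad z\in\mathbb R^2. \tag{5}$$

In both models we assume that for some $b>0$ the Fourier transform of $K$ satisfies

$$|\hat K(\xi)|\ge b\quad\text{for }|\xi|\le b,\qquad |\hat K(\xi)|\le b^{-1}e^{-b|\xi|}\quad\text{for all }\xi. \tag{6}$$

This covers Gaussian kernels and ideal low–pass filters of any bandwidth. Write $\mathcal A\mathbf 1_G$ for the signal in (4) or (5). Local risks are now taken over the sets $H\subset D$ with $\|\mathcal A(\mathbf 1_H-\mathbf 1_G)\|_2\le\sigma$.

**Theorem 6.** *Assume (6). In each of the models (4) and (5), the local minimax risk at every polygon is given by (1). It is attained by an estimator that does not depend on the polygon.*

*Remarks.* 1. The bandwidth and the range of angles affect only the $o(1)$ term. To first order, the exponent is set by the presence of a corner.

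2. The lower bound uses the decay of $\hat K$. It makes no claim about unblurred Radon data.

3. The convergence in (1) is not claimed to be uniform over polygons. We have not determined the exact constants in Theorems 3 and 5.

## 5. Proofs

Let $\mathbb B=\{(x,y)\in\mathbb C^2:|x|\le1,|y|\le1\}$. For a real polynomial $P$, let $\|P\|$ be the $\ell_2$–norm of its coefficients and $\|P\|_\infty=\max_{\mathbb B}|P|$. Then $\|P\|\le\|P\|_\infty$. Constants $c,C$ may change from line to line. We use three classical facts.

- **(F1)** A polynomial of degree $N$ bounded by one on a fixed rectangle satisfies $\|P\|_\infty\le C^N$.
- **(F2)** If $Q$ is a rectangle and $\deg P\le N$, the inequality $|P|<(\eta/8)^N\max_Q|P|$ holds on at most a fraction $\eta$ of $Q$ [Brudnyi and Ganzburg (1973)].
- **(F3)** On a closed rectangle, polynomials of degree $N$ approximate a $C^\beta$ function to within $CN^{-\beta}$ (Jackson). They approximate a function analytic near the rectangle to within $Ce^{-cN}$ (Bernstein).

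Put $s=2\cdot\mathbf 1_G-1$ and $J(P)=\int_D(1-sP)_+$. The functions $0\le f\le1$ correspond to the functions $0\le g\le1$ through $\mathbf 1_G-f=sg$, and $g=|f-\mathbf 1_G|$. Writing $\int g=\int g(1-sP)+\int sgP$, we obtain

$$\int_D|f-\mathbf 1_G|\le J(P)+\|P\|\,\|\mu^N(f)-\mu^N(G)\|\qquad\text{if }\deg P\le N. \tag{7}$$

In particular $\omega_G(\sigma)\le J(P)+\sigma\|P\|$. The converse is a standard duality.

**Lemma 1.** *Let $S$ be a bounded measurable planar set, let $s:S\to\{\pm1\}$ be measurable, and let $\nu$ be a seminorm on a linear space $\mathcal P$ of real polynomials. Then*

$$\max\Big\{\int_Sg:\ 0\le g\le1,\ \Big|\int_SsgP\Big|\le\nu(P)\ \ \forall P\in\mathcal P\Big\}=\inf_{P\in\mathcal P}\Big\{\int_S(1-sP)_++\nu(P)\Big\}.$$

*Proof.* The functional $\int g(1-sP)+\nu(P)$ is convex in $P$. It is affine and weak\* continuous in $g$ on a weak\* compact convex set. The two sides are its max–inf and its inf–max, which agree by the minimax theorem. □

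### 5.1. Proof of Theorem 1

The map $(x,y)\mapsto(x^ky^l)_{k,l}$ is Lipschitz from $D$ to $\ell_2$. Hence two $[0,1]$–valued functions with equal integrals over cells of diameter $\epsilon$ have moment sequences within $C\epsilon$ of each other. Also, for $|f|\le1$ and small $\sigma$,

$$\sum_{k+l>N}\mu_{k,l}(f)^2\le\pi^2\sum_{j>N}(j+1)\rho^{2j}\le\sigma^2. \tag{8}$$

Let the data come from $H$, with $\|\mu(H)-\mu(G)\|\le\sigma$. Compare $\hat f$ in (3) with the cell average of $\mathbf 1_H$. Together with (8), this gives

$$\mathbb E_H\|\mu(\hat G)-\mu(G)\|\le C\sigma+2\sigma\,\mathbb E\Big(\sum_{k+l\le N}\varepsilon_{k,l}^2\Big)^{1/2}\le C\sigma L.$$

The objective defining $\omega_G$ is linear in $g$, so $\omega_G$ is concave and nondecreasing. Jensen's inequality gives $\mathbb E_H|\hat G\triangle G|\le\omega_G(C\sigma L)$. Since $|G\triangle H|\le\omega_G(\sigma)$, the upper bound follows.

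For the lower bound let $f$ attain $\omega_G(\sigma)$, and put $f_1=(f+\mathbf 1_G)/2$. Take a fine partition of $D$ that refines $\{G,D\setminus G\}$, and a set $H$ whose area in each cell equals the integral of $f_1$ there. Then $|G\triangle H|=\omega_G(\sigma)/2$ and $\|\mu(H)-\m(G)\|<\sigma$, where $\m(G)$ denotes $\mu(G)$. The laws of the data satisfy $\int\min(d\mathbb P_G,d\mathbb P_H)\ge0.6$. Hence every estimator obeys

$$\mathbb E_G|\tilde G\triangle G|+\mathbb E_H|\tilde G\triangle H|\ge0.6\,|G\triangle H|. \tag{9}$$

This proves the lower bound. The inequalities have slack, so $H$ may be replaced by a polygon that approximates it in area. □

### 5.2. Proof of Theorem 2: the upper bound

Both halves of the proof involve the function

$$\Lambda(r)=\frac1\pi\Big(\arccos\sqrt r-\sqrt{r(1-r)}\Big)\quad(0\le r\le1),\qquad\Lambda(r)=0\quad(r\ge1).$$

We have $\Lambda(0)=1/2$, and $\Lambda'(r)=-\pi^{-1}\sqrt{(1-r)/r}$ on $(0,1]$. We first treat a single corner.

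**Lemma 2.** *For every sufficiently large $t$ there is a function $F$, holomorphic for $|x|,|y|<1/10$ and real at real points, with the following properties. Write $u=\ln(1/|x|)$ and $v=\ln(1/|y|)$.*

*(a) At real points, $F\le0$ if $x>0$, $y>0$ and $uv<t$. At all other real points $F\ge0$.*

*(b) At complex points with $u,v\ge t^{1/4}$, we have $\ln|F|\le t\Lambda(uv/t)+Ct^{3/4}$.*

*(c) At real points with $u,v\ge t^{1/4}$, outside a set of area $Cte^{-3\sqrt t}$, we have $\ln|F|\ge t\Lambda(uv/t)-Ct^{3/4}\ln t$.*

*Proof.* For $x\neq0$ list the values of $-\ln x$ as $\zeta_m=u+i\theta_m$, where $\theta_m=\theta_0+2\pi m$ and $|\theta_0|\le\pi$. Put $w_m=t/\zeta_m$ and

$$F(x,y)=\lim_{M\to\infty}\prod_{|m|\le M}\frac{1-ye^{w_m}}{1-y}. \tag{10}$$

For $|m|>t$ we have $|w_m|\le t/(\pi|m|)<1$, and the logarithm of the $m$-th factor is $-yw_m/(1-y)+O(|y||w_m|^2)$. Moreover,

$$\sum_{|m|>t}|w_m|^2\le Ct,\qquad\sum_{m>t}|w_m+w_{-m}|\le\sum_{m\ge1}\frac{2t(u+\pi)}{u^2+\pi^2m^2}\le Ct.$$

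So (10) converges locally uniformly. The factors with $|m|>t$ contribute $O(t|y|)$ to its logarithm, uniformly in $x$. The factors tend to one, so the limit is unchanged by a shift of $m$, that is, by a change of the branch of $\ln x$. Since $F$ stays bounded as $x\to0$, it extends holomorphically to $x=0$.

For real $x$ and $y$ the factors fall into complex conjugate pairs. The only exception is the factor $(1-ye^{t/u})/(1-y)$, which is present when $x>0$. This proves (a).

Now let $u,v\ge t^{1/4}$, and put $a_m=\operatorname{Re}w_m=tu/(u^2+\theta_m^2)$. Then

$$\ln|F|=\sum_{|m|\le t}\Big\{(a_m-v)_++\ln|1-z_m|\Big\}+O(1),\qquad|z_m|=e^{-|a_m-v|}, \tag{11}$$

where $z_m$ is $ye^{w_m}$ or its reciprocal. Call $m$ *active* if $a_m\ge v/2$. An active index has $|\zeta_m|\le2t/v\le2t^{3/4}$, so there are $O(t^{3/4})$ of them. The other indices contribute $O(te^{-v/2})=O(1)$ to (11).

The sum of the terms $(a_m-v)_+$ is a Riemann sum for a unimodal function bounded by $t/u\le t^{3/4}$. Up to $O(t^{3/4})$, it therefore equals

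$$\frac1{2\pi}\int_{-\infty}^\infty\Big(\frac{tu}{u^2+\theta^2}-v\Big)_+d\theta=t\Lambda(uv/t).$$

Since $\ln|1-z_m|\le\ln2$, (b) follows.

For (c), discard the real points at which $|a_m-v|<e^{-3\sqrt t}$ for some $|m|\le t$. The numbers $a_m$ depend only on $x$, so the discarded area is at most $Cte^{-3\sqrt t}$. For real $x$ all $\theta_m$ belong to $\pi\mathbb Z$. Hence two active indices with different $|\theta_m|$ have values $a_m$ that differ by at least

$$\pi^2tu/(2t^{3/4})^4\ge t^{-2}.$$

So at most two active indices satisfy $|a_m-v|<t^{-2}/2$. For these, $\ln|1-z_m|\ge-C\sqrt t$. For the remaining active indices, $\ln|1-z_m|\ge-C\ln t$. This proves (c). □

Next we multiply the functions belonging to the different vertices.

**Lemma 3.** *Let $G$ be a polygon and $0<\delta<1$. For all sufficiently large $t$ there is a polynomial $P$ with*

$$\deg P\le\lceil t^{3/4}\rceil,\qquad\|P\|\le e^{t/2},\qquad J(P)\le e^{-2(1-\delta)\sqrt t}.$$

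*Proof.* Let $G$ have $n$ vertices. Fix a vector $e$ orthogonal to none of the sides. From the $j$-th vertex draw two rays along the lines of the adjacent sides, both having positive inner product with $e$. They bound a wedge $W_j=\{l_j>0,\ l_j'>0\}$. Here $l_j,l_j'$ are affine functions, normalized so that the absolute values of the coefficients of each sum to one.

Off the lines of the sides,

$$\mathbf 1_G\equiv\sum_{j=1}^n\mathbf 1_{W_j}\pmod2. \tag{12}$$

Indeed, the two rays drawn along a side from its endpoints have that side as their symmetric difference. So both members of (12) change parity across the same segments, and both vanish far away in the direction $-e$. This is a version modulo two of the decomposition of Lawrence (1991).

Put $\lambda=t^{1/4}$, $\kappa=\Lambda(1-\delta)/2$ and

$$T=-\exp\Big\{-\frac{(n-1)t}2-\kappa t\Big\}\prod_{j=1}^nF\big(e^{-2\lambda}l_j,\ e^{-2\lambda}l_j'\big).$$

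Let $u_j,v_j$ be the variables $u,v$ of the $j$-th factor. On $e^\lambda\mathbb B$ they are at least $\lambda$. By Lemma 2(b), $|T|\le e^{t/2}$ there.

By (12) and Lemma 2(a), $sT\ge0$ at the points of $D$ where all $u_jv_j<t$. If some $u_jv_j\ge t$, then Lemma 2(b) gives $|T|\le\exp(-\kappa t+Cnt^{3/4})\le1$. Thus $1-sT\le2$ almost everywhere in $D$.

Let $E\subset D$ be the union of the exceptional sets from Lemma 2(c) and of the sets $\{u_j+v_j>2\sqrt{(1-\delta)t}\}$. Since $|D\cap\{|l_jl_j'|\le\eta\}|\le C\eta\ln(1/\eta)$ for small $\eta$,

$$|E|\le Ct\exp\big\{4\lambda-2\sqrt{(1-\delta)t}\big\}.$$

At a point outside $E$ we have $u_jv_j\le(1-\delta)t$ for all $j$. The point is at a distance at least $c$ from all vertices but at most one. For each of those vertices $\min(u_j,v_j)\le2\lambda+C$. Hence $u_jv_j=O(t^{3/4})$ and $\Lambda(u_jv_j/t)=1/2-o(1)$. Lemma 2(c) now gives

$$\ln|T|\ge t\big(\Lambda(1-\delta)-\kappa-o(1)\big)\ge0.$$

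Therefore $sT\ge1$ outside $E$, and $J(T)\le2|E|$.

Let $P$ be the Taylor polynomial of $T$ of degree $\lceil t^{3/4}\rceil$. Parseval's identity gives $\|P\|\le e^{t/2}$. The homogeneous part of $T$ of degree $k$ is at most $e^{t/2-\lambda k}$ on $\mathbb B$, so $|T-P|\le e^{-t/2}$ on $D$. As $\sqrt{1-\delta}>1-\delta$, the lemma follows. □

Take $t=2(1-\delta)L$. Then (7) gives

$$\omega_G(\sigma)\le\exp\big\{-(1-\delta)^{3/2}\sqrt{8L}\big\}+\sigma^\delta.$$

Since $\delta$ is arbitrary, this is the required upper bound for $\omega_G$.

### 5.3. Proof of Theorem 2: the lower bound

The Monge–Ampère measure $\mathrm{MA}(V)$ of a convex function $V$ assigns to a Borel set the area of its subgradient image. For smooth $V$ it has density $\det\nabla^2V$. We need two of its properties [Gutiérrez (2001, Chapter 1)]. It is weakly continuous under locally uniform convergence. Also, if $V_1\ge V_2$ on a bounded open set $O$, with equality on $\partial O$, then $\mathrm{MA}(V_1)(O)\le\mathrm{MA}(V_2)(O)$.

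**Lemma 4.** *Let $V\le1$ be convex on $(0,\infty)^2$. Suppose that $\mathrm{MA}(V)\ge\pi^{-2}du\,dv$ on $\{V>0\}$. Then $V(u,v)\le0$ whenever $uv>2$.*

*Proof.* Being convex and bounded above, $V$ is nonincreasing in each variable. Suppose that $V(u_0,v_0)>0$ with $t_0=u_0v_0>2$, and put $W(u,v)=2\Lambda(uv/t_0)$. A function $f(uv)$ has Hessian determinant $-(rf'(r)^2)'$ at $r=uv$. So on $\{uv<t_0\}$ the Hessian of $W$ is positive definite, and

$$\det\nabla^2W=(2/t_0)^2\pi^{-2}<\pi^{-2}. \tag{13}$$

Let $m=\sup(V-W)>0$, and take a maximizing sequence $(u_i,v_i)$. Since $W\to1$ as $uv\to0$, the products $u_iv_i$ stay away from zero. By monotonicity we may assume $u_iv_i\le t_0$.

The substitutions $(u,v)\mapsto(au,v/a)$ preserve $W$ and the hypotheses on $V$. Use them to move the maximizing points to the diagonal, where they lie in a compact set. The transformed functions are convex, at most one, and eventually positive at these points. So a subsequence converges locally uniformly, and the limit again satisfies the hypotheses. Replacing $V$ by the limit, we may assume that $V-W$ attains its maximum $m$ at a point $z$ with $uv\le t_0$.

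Suppose first that $uv=t_0$ at $z$. Then $V(z+h)\le m+o(|h|)$ and $V(z)=m$. By convexity $V\ge m$ everywhere, so $V\equiv m$ on $\{uv>t_0\}$. This contradicts the bound on $\mathrm{MA}(V)$.

Otherwise let $Q$ be the second order Taylor polynomial of $W+m$ at $z$, plus $\eta|\cdot-z|^2$. By (13), $\det\nabla^2Q<\pi^{-2}$ for small $\eta>0$. For small $\tau>0$, the component $O$ of $\{V>Q-\tau\}$ containing $z$ is a small neighborhood of $z$, on which $V>0$. Then

$$\pi^{-2}|O|\le\mathrm{MA}(V)(O)\le|O|\det\nabla^2Q,$$

again a contradiction. □

For a nonzero polynomial $P$, its *Ronkin function* $V_P(u,v)$ is the mean of $\ln|P|$ over the torus $\{|x|=e^{-u},|y|=e^{-v}\}$. It is convex. The *amoeba* of $P$ is the set of those $(u,v)$ for which $P$ has a zero on this torus. Passare and Rullgård (2004) proved that

$$\mathrm{MA}(V_P)\ge\pi^{-2}\,du\,dv\quad\text{on the amoeba of }P. \tag{14}$$

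Let $M_P(u,v)$ be the maximum of $|P|$ on the same torus. If $\deg P\le N$, the inequality of Mahler (1962) gives

$$V_P\le\ln M_P\le V_P+N\ln4. \tag{15}$$

Let $S=[-1,1]^2$. Let $s_*=1$ on the positive quadrant and $s_*=-1$ elsewhere.

**Lemma 5.** *For every $\delta>0$ and all sufficiently large $L$ there is $g:S\to[0,1]$ such that*

$$\int_Sg\ge e^{-(\sqrt8+\delta)\sqrt L},\qquad\Big|\int_Ss_*gF\Big|\le e^{-L}\max_{\mathbb B}|F|$$

*for every $F$ that is holomorphic near $\mathbb B$ and real at real points.*

*Proof.* It suffices to treat polynomials $F$. Suppose that the claim fails along a sequence $L\to\infty$. By Lemma 1 there are polynomials $P$ with $\|P\|_\infty\le e^L$ and $\int_S(1-s_*P)_+\le e^{-(\sqrt8+\delta)\sqrt L}$.

Put $r=\exp(-L^{1/4})$ and $N=\lceil2L^{3/4}\rceil$. Discarding the terms of degree above $N$ changes $P$ by at most $e^{-L}$ on $r\mathbb B$. We may therefore assume that

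$$\deg P\le N,\qquad\max_{r\mathbb B}|P|\le2e^L,\qquad\int_{rS}(1-s_*P)_+\le2e^{-(\sqrt8+\delta)\sqrt L}. \tag{16}$$

In particular $P\ne0$.

*Step 1: a limit function.* Put $V_L(u,v)=L^{-1}V_P(u\sqrt L,v\sqrt L)$ and

$$\Delta=\{u,v>0:\ u+v<\sqrt8+\delta\}.$$

By (16), $V_L\le1+o(1)$ on compact subsets of $(0,\infty)^2$. Fix $(u,v)\in\Delta$. If $M_P(u\sqrt L,v\sqrt L)\le1/2$, then $|P|\le1/2$ on a rectangle of area $4e^{-(u+v)\sqrt L}$. For large $L$ this contradicts (16). So (15) gives $\liminf V_L\ge0$ on $\Delta$. Along a subsequence, $V_L$ converges locally uniformly on $(0,\infty)^2$ to a convex function $V\le1$, with $V\ge0$ on $\Delta$.

*Step 2: signs outside the amoeba.* Suppose that $P$ has no zero on the torus $\{|x|=X,|y|=Y\}$. By the argument principle, the number $k$ of zeros of $P(\cdot,y)$ in $\{|x|<X\}$ is the same for all $y$ with $|y|=Y$. For $y=\pm Y$ the non–real zeros come in conjugate pairs, so $P(X,y)P(-X,y)$ has the sign $(-1)^k$.

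The product of the four values $P(\pm X,\pm Y)$ is therefore positive. The product of the four values of $s_*$ is negative. Hence $s_*P<0$ at one of the four points.

Let $\mathcal M_L$ be the amoeba shrunk by the factor $\sqrt L$, and put

$$m_L(u,v)=\min_{\pm,\pm}\big|P(\pm e^{-u\sqrt L},\pm e^{-v\sqrt L})\big|.$$

For a compact set $Z\subset(0,\infty)^2$ and large $L$, (16) yields

$$\int_{Z\setminus\mathcal M_L}(1+m_L)\,e^{-(u+v)\sqrt L}\,du\,dv\le2e^{-(\sqrt8+\delta)\sqrt L}. \tag{17}$$

*Step 3: the amoeba fills $\Delta\cup\{V>0\}$.* If $Z\subset\Delta$, then (17) gives $|Z\setminus\mathcal M_L|\to0$ at once.

Let $Z\subset\{V>0\}$. A unit square $[i,i+1]\times[j,j+1]$ in the unscaled variables corresponds to four real rectangles. By (F1) and rescaling, the maximum of $|P|$ on each of them is at least $C^{-N}M_P(i,j)$. Also $M_P(i,j)\ge e^{V_P}$ throughout the square. Apply (F2) with $\eta=1/L$. Outside a fraction $C/L$ of the square, all four real values satisfy

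$$\ln|P|\ge V_P-N\ln(CL).$$

Since $N\ln L=o(L)$, we get $m_L\ge e^{cL}$ on $Z$ outside a set of area $o(1)$. So (17) again gives $|Z\setminus\mathcal M_L|\to0$.

*Step 4: conclusion.* The rescaling preserves (14). By Step 3 and weak continuity,

$$\mathrm{MA}(V)\ge\pi^{-2}du\,dv\quad\text{on }\Delta\cup\{V>0\}.$$

Lemma 4 and Step 1 show that $V\equiv0$ on $\Delta\cap\{uv>2\}$. This open set is nonempty, since it contains $(\sqrt2+\delta/4,\sqrt2+\delta/4)$. But $\mathrm{MA}(V)$ is positive on it, a contradiction. □

To finish, choose an affine map $\Psi$ that takes $S$ onto a small neighborhood of a vertex of $G$, with $s\circ\Psi=\pm s_*$. We may assume that $\Psi(S)\subset D$ and that $\Psi(\mathbb B)$ lies in the interior of $\mathbb B$. Then $\max_{\mathbb B}|P\circ\Psi|\le C\|P\|$ by the Cauchy–Schwarz inequality.

Apply Lemma 5 with $L+C$ in place of $L$, and put $\tilde g=g\circ\Psi^{-1}$, extended by zero. Then $\|\mu(s\tilde g)\|\le\sigma$, and so

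$$\omega_G(\sigma)\ge\int\tilde g\ge c\,e^{-(\sqrt8+\delta)\sqrt{L+C}}.$$

This proves the theorem for $\omega_G$. The statements for the risks follow from Theorem 1, because $\ln(1/(C\sigma L))\sim L$. □

### 5.4. Proof of Theorem 3

The first lemma combines several sign conditions into one polynomial.

**Lemma 6.** *Let $q_1,\dots,q_r$ be real polynomials with $|q_i|\le1$ on a measurable set $B\subset D$ and $\|q_i\|_\infty\le M$, where $M\ge2$. Let $n\ge n_0(r)$. Suppose that for some $\beta:\{\pm\}^r\to\{\pm1\}$ we have $s=\beta(\operatorname{sign}q_1,\dots,\operatorname{sign}q_r)$ at the points of $B$ where all $|q_i|\ge2^{-n}$. Then there is a polynomial $P$ with*

$$\deg P\le3r^2n\max_i\deg q_i,\qquad\ln\|P\|_\infty\le C_rn(n+\ln M),$$

$$\int_B(1-sP)_+\le2\,\big|B\cap\{\min_i|q_i|<2^{-n/(2r)}\}\big|.$$

*Proof.* Put $p_\pm(x)=\prod_{k=0}^{n-1}(2^{-k}\pm x)^r$. For $2^{-n}\le x\le1$, all the ratios $|2^{-k}-x|/(2^{-k}+x)$ are at most one, and one of them is at most $1/3$. Hence $|p_-(x)|\le3^{-r}p_+(x)$. Also $p_+(x)\ge x^{rn}$. The symmetric statements hold for negative $x$. With $\eta=2^{-n/(2r)}$ define

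$$P=2\eta^{-3r^2n}\Big(\prod_{i=1}^rq_i^{2rn}\Big)\sum_{e\in\{\pm\}^r}\beta(e)\prod_{i=1}^rp_{e_i}(q_i).$$

Suppose that all $|q_i|\ge2^{-n}$. The term with $e_i=\operatorname{sign}q_i$ is then at least twice as large, in absolute value, as all the others together. Therefore

$$sP\ge\eta^{-3r^2n}\prod_i|q_i|^{3rn}.$$

This is nonnegative, and it is at least one if all $|q_i|\ge\eta$.

If some $|q_i|<2^{-n}=\eta^{2r}$, then $|P|\le2^{r+1}(2\eta)^{r^2n}\le1$. This gives the integral bound. The other two bounds are read off from the definition of $P$. □

The second lemma allows us to work locally.

**Lemma 7.** *Let $B$ be a disc centered at a point of $D$, and let $B'$ be the concentric disc of half the radius. Suppose that $0\le f\le1$, $\|\mu(f)-\mu(G)\|\le\sigma$ and $\|P\|_\infty\le e^\tau$, where $\tau\ge1$. Then, with $C$ depending only on $B$,*

$$\int_{B'\cap D}|f-\mathbf 1_G|\le2\int_{B\cap D}(1-sP)_++Ce^{-\tau}+\sigma e^{C\tau}.$$

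*Proof.* Let $(x_0,y_0)$ be the center of $B$, and put $w=1-\{(x-x_0)^2+(y-y_0)^2\}/4$. Then $0\le w\le1$ on $D$. Choose $\theta$ strictly between the values of $w$ on $\partial B$ and on $\partial B'$. Put

$$\chi=\sum_{k\ge\theta n}\binom nkw^k(1-w)^{n-k},\qquad n=\lceil C\tau\rceil.$$

Then $0\le\chi\le1$ on $D$ and $\|\chi\|_\infty\le C^n$. By Hoeffding's inequality, $\chi\ge1/2$ on $B'\cap D$ and $\chi\le e^{-2\tau}$ on $D\setminus B$. With $g=|f-\mathbf 1_G|$, the claim follows from the identity

$$\int\chi g=\int\chi g(1-sP)+\int(\mathbf 1_G-f)\chi P.\qquad\square$$

*Upper bounds.* Take $\tau=cL$, with $c$ small. Consider first a point of $D$ that is not a breakpoint. Near it, $G=\{\psi>0\}$ up to a null set, where $\psi$ is analytic with nonzero gradient or $\psi\equiv\pm1$. By (F3) and (F1) there is a polynomial $q$ with $|q-\psi|\le\epsilon=e^{-c'\tau}$ on a small disc $B$ and $\|q/\epsilon\|_\infty\le e^\tau$. Almost everywhere on $B$,

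$$(1-sq/\epsilon)_+\le2\cdot\mathbf 1\{|\psi|\le2\epsilon\}. \tag{18}$$

Lemma 7 then bounds the error on $B'$ by $C\sigma^\gamma$.

Near a breakpoint, choose Cartesian coordinates centered there in which both arcs lie on analytic graphs $y=f_1(x)$ and $y=f_2(x)$. On a small disc $B$, the signs of $x$, $y-f_1(x)$ and $y-f_2(x)$ determine $s$. Approximate these three functions on $B$, with error below $2^{-n}$, by polynomials with $\|q_i\|_\infty\le e^{Cn}$. Lemma 6 gives a polynomial with

$$\|P\|_\infty\le e^{Cn^2},\qquad\int_B(1-sP)_+\le C2^{-n/6}.$$

Taking $n=\lfloor c'\sqrt\tau\rfloor$ in Lemma 7 bounds the error on $B'$ by $Ce^{-c\sqrt L}$.

Finitely many discs $B'$ cover $D$. This proves both upper bounds for $\omega_G$.

*Lower bounds.* The choice $g\equiv c\sigma$ shows that $\omega_G(\sigma)\ge c\sigma$ for every $G$.

At a breakpoint take local analytic coordinates $(\xi,\eta)$ in which the first arc is $\{\eta=0,\ \xi\le0\}$. The second arc lies on a regular analytic curve $\{\psi=0\}$. The function $\psi(\xi,0)$ is not identically zero, since otherwise the second arc would continue the first. So there are an even integer $k$ and $r>0$ such that $\psi\ne0$ on $\{0<|\xi|\le r,\ |\eta|\le\xi^k\}$.

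Let $\Psi(x,y)$ be the point with coordinates $(rx,(rx)^ky)$. The function $s\circ\Psi$ is constant on each open quadrant of $S$. It changes sign across the negative $x$–axis and not across the positive one. After reflections of $x$ and $y$, it therefore equals $\pm s_*$.

For small $r$ the map $\Psi$ is holomorphic near $\mathbb B$ and sends $\mathbb B$ into its interior. It is injective on $S\setminus\{x=0\}$. On $S$, the absolute value of its Jacobian is $j=x^kj_0$, where $j_0$ is positive on $S$ and holomorphic near $\mathbb B$.

Apply Lemma 5, with $L+C$ in place of $L$, to the functions $F=(P\circ\Psi)j$. For $\tilde g=g\circ\Psi^{-1}$ we obtain $\|\mu(s\tilde g)\|\le\sigma$. Let $m=\int g$. At least half of this mass lies in $\{|x|\ge m/8\}$. Hence

$$\int\tilde g\ge cm^{k+1}\ge e^{-C\sqrt L}.$$

Theorem 1 completes the proof. □

### 5.5. Proof of Theorem 4

By (F3) there is a polynomial $q$ of degree $n=\lfloor cL\rfloor$ with $|q-\psi|\le\epsilon=Cn^{-\beta}$. From (18), (7) and (F1),

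$$\omega_G(\sigma)\le4A\epsilon+\sigma C^n/\epsilon\le CL^{-\beta},$$

uniformly over the class. Theorem 1 gives the upper bound.

For the lower bound use polar coordinates $(r,\theta)$, and set

$$\psi_\pm=\rho^2/4-r^2\pm M^{-\beta}h(r)\cos M\theta.$$

Here $h$ is a fixed smooth function, compactly supported in $(0,\rho)$ and equal to one near $\rho/2$. For large $M$ the sets $G_\pm=\{\psi_\pm>0\}$ belong to $\mathcal H(\beta,A_0)$, and $|G_+\triangle G_-|\ge cM^{-\beta}$.

Both sets are invariant under rotation by $2\pi/M$, and one is a rotation of the other. For $k+l<M$ their moments $\int z^k\bar z^l$ vanish unless $k=l$, and those with $k=l$ are invariant under rotations. So all their moments of order below $M$ agree. Take $M=N+1$, with $N$ as in Section 2, and apply (8) and (9). □

### 5.6. Proof of Theorem 5

A semialgebraic set is described by the signs of finitely many nonzero polynomials $q_i$. We may assume that $|q_i|\le1$ on $D$. By (F2), $|D\cap\{|q_i|<\eta\}|\le C\eta^c$. Lemma 6 with $B=D$ and $n=\lfloor cN\rfloor$, followed by (7), gives the upper bound.

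For the lower bound let $\deg P\le N$. Write $P\circ\Psi=\sum c_{a,b}x^ay^b$, where $\Psi$ is the affine chart at a vertex from Section 5.3. If $P\neq0$, choose $(a,b)$ to maximize

$$|c_{a,b}|\exp\{3(N-a)^2+3(N-b)^2\}.$$

Let $|x|=e^{-6(N-a)-\theta}$ and $|y|=e^{-6(N-b)-\theta'}$, with $\theta,\theta'\in[0,1]$. At such a point, the ratio of the term with index $(a+i,b+j)$ to the term with index $(a,b)$ is at most $\exp(-3i^2+|i|-3j^2+|j|)$ in absolute value. These bounds sum to less than one over $(i,j)\ne(0,0)$.

So $P\circ\Psi$ has the sign of a single monomial on four symmetric rectangles, each of area at least $ce^{-12N}$. The product of the four signs is positive, so $sP<0$ on the image of one of them. Thus $J(P)\ge ce^{-12N}$, and this also holds for $P=0$.

Lemma 1 with $\nu=0$ gives $0\le f\le1$ with $\mu^N(f)=\mu^N(G)$ and $\int s(\mathbf 1_G-f)\ge ce^{-12N}$. By Lyapunov's convexity theorem, $f$ can be replaced by an indicator function without changing these finitely many integrals. □

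### 5.7. Proof of Theorem 6

*Lower bound.* Let $\|h\|_2\le1$. By the second condition in (6) and the Cauchy–Schwarz inequality in the Fourier domain, $\mathcal A^*h$ extends holomorphically to $\{|\operatorname{Im}x|,|\operatorname{Im}y|<b/4\}$ and is bounded there by $C$.

Take the chart $\Psi$ of Section 5.3 so small that $\Psi(\mathbb B)$ lies in this region. Lemma 5, applied to $(\mathcal A^*h)\circ\Psi$, gives $\|\mathcal A(s\tilde g)\|_2\le\sigma$, with the same lower bound on $\int\tilde g$ as before. The functions $\mathcal A^*h$ are uniformly Lipschitz. So the passage to a set $H$ and inequality (9) carry over from Section 5.1.

*Upper bound.* Put $N=\lceil(2L)^{3/4}\rceil$. We construct, for $k+l\le N$, functions $h_{k,l}$ such that, uniformly in $k$ and $l$,

$$\|h_{k,l}\|_2\le e^{o(L)},\qquad\max_D|\mathcal A^*h_{k,l}-x^ky^l|\le\sigma e^{o(L)}. \tag{19}$$

Let $n=\lceil L\rceil$, $a=b/(4n)$ and $T=1+2/a$. The probability density proportional to $(\sin(at)/(at))^{2n}$ is at most $C(a|t|)^{-2n}$. Let $w$ be its convolution with $\mathbf 1_{[-T,T]}$. Then $0\le w\le1$, and the spectrum of $w$ lies in $[-b/2,b/2]$. Furthermore,

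$$1-w(t)\le C4^{-n}\le C\sigma\quad(|t|\le1),\qquad w(t)\le CT(T/|t|)^{2n}\quad(|t|\ge2T).$$

For $j\le N$ the function $w_j(t)=t^jw(t)$ has spectrum in the same interval, and $\|w_j\|_2\le(CT)^{j+2}=e^{o(L)}$.

In model (5), solve $\mathcal A^*h_{k,l}=w_k(x)w_l(y)$ by division in the Fourier domain. The first condition in (6) gives (19).

In model (4), put $j=k+l$. By the Remez inequality, the coefficients of a homogeneous polynomial of degree $j$ in $(\cos\theta,\sin\theta)$ are at most $C^{j+1}$ times its norm in $\mathbb L_2(\Theta)$. The Riesz representation theorem then gives $q_{k,l}$ with $\|q_{k,l}\|_2\le C^{j+1}$ and

$$x^ky^l=\int_\Theta q_{k,l}(\theta)(x\cos\theta+y\sin\theta)^jd\theta.$$

Take $h_{k,l}(t,\theta)=q_{k,l}(\theta)h_j(t)$, where $h_j*K(-\cdot)=w_j$ is again solved by division. This gives (19).

Define $\hat G$ by (3), with the present $N$ and with $y_{k,l}=\int h_{k,l}\,dY$. Suppose that $\|\mathcal A(\mathbf 1_H-\mathbf 1_G)\|_2\le\sigma$. By (19) and the argument of Section 5.1,

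$$\|\mu^N(H)-\mu^N(G)\|+\mathbb E_H\|\mu^N(\hat G)-\mu^N(G)\|\le\sigma e^{o(L)}.$$

The polynomial of Lemma 3 with $t=2(1-\delta)L$ has degree at most $N$. Applying (7) to $\mathbf 1_{\hat G}$ and to $\mathbf 1_H$, we obtain

$$\mathbb E_H|\hat G\triangle H|\le2\exp\big\{-(1-\delta)^{3/2}\sqrt{8L}\big\}+\sigma^{\delta-o(1)}.$$

Since $\delta$ is arbitrary, the theorem follows. □
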